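\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pen}{\mathrm{pen}}

\title{Estimation of the state space in a stochastic volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A process with $dX_t=\sqrt{V_t}\,dB_t$ is observed with step $\delta$ up to time $T$. The hidden volatility $V$ is a stationary, exponentially mixing diffusion, independent of $B$. Its coefficients and its state space, a bounded interval away from zero, are unknown. We study the estimation of the two endpoints. When the diffusion coefficient has simple zeros there and the drift is bounded, the minimax rate is $1/\ln T$ for $\delta\le(\ln T)^{-4}$. When the drift also vanishes at least linearly, the endpoints can be estimated at a polynomial rate, even if $\delta$ is fixed. We do not determine the best exponent for fixed $\delta$, but for stationary laws of a given power order at the endpoints we find exactly which steps give the rate of direct observation. Finally, we construct diffusions with different endpoints and the same joint moments up to any prescribed order. They show that, for fixed $\delta$, the rate is logarithmic as soon as the diffusion coefficient may vanish like a power smaller than one.
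\end{abstract}

\section{Introduction}

Let $(X_t,V_t)_{t\ge0}$ solve
\begin{equation}\label{model}
dX_t=\sqrt{V_t}\,dB_t,\quad X_0=0,\qquad dV_t=b(V_t)\,dt+\sigma(V_t)\,dW_t,
\end{equation}
where $V_0$ and the Brownian motions $B$, $W$ are independent. The process $V$ is stationary, with state space $(r_0,r_1)$, $0<r_0<r_1<\infty$. We observe $X_\delta,\dots,X_{n\delta}$ and set $T=n\delta$. Our purpose is to estimate $r_0$ and $r_1$ when $b$ and $\sigma$ are unknown.

Comte, Genon-Catalot and Rozenholc (2007), hereafter CGR, estimate $b$ and $\sigma^2$ by penalized least squares as $\delta\to0$ and $T\to\infty$. They take the state space as known and work on a compact subset of it. We ask how far this knowledge can be replaced by the data. The endpoints also matter in their own right, because bounds on the volatility give bounds on option prices: see Avellaneda {\it et al.}~(1995) and Frey and Sin (1999).

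Later work on model (\ref{model}) includes the kernel estimators of Kanaya and Kristensen (2016) and Bandi and Ren\`o (2018). Lower bounds for other features of a hidden volatility are given by Hoffmann (2002), Chong {\it et al.}~(2024) and Liu (2026). Li {\it et al.}~(2013) estimate the quantiles of one volatility path over a fixed period. Van Es {\it et al.}~(2003) and Comte and Genon-Catalot (2006) estimate the stationary density by deconvolution, at logarithmic rates under finite smoothness. The closest problem to ours is the estimation of a support from independent noisy observations, studied by Goldenshluger and Tsybakov (2004), Meister (2006) and Brunel {\it et al.}~(2021). With Gaussian errors, the rates are again logarithmic. We know of no earlier minimax result for the state space in (\ref{model}).

Our starting point is a technical condition of CGR: $(\sigma^2)'\sigma$ is Lipschitz. Together with their other assumptions, it forces $\sigma$ to vanish at least linearly at a finite endpoint. Suppose that these zeros are simple. An endpoint is then natural, in Feller's classification, if $b$ vanishes there, and is an entrance boundary otherwise. Over the uniform classes defined in Section 2, we prove the following.
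\begin{enumerate}
\item If entrance boundaries are allowed, the minimax rate is $1/\ln T$ for $\delta\le(\ln T)^{-4}$. Observing $V$ itself would not improve it.
\item If the endpoints are natural and the stationary mass within $\varepsilon$ of each is of order $\varepsilon^\nu$, direct observation of $V$ gives the rate $T^{-1/\nu}$. The observations of $X$ give this rate if and only if $\delta=O(T^{-2/\nu})$.
\item Natural endpoints can be estimated at a rate $T^{-\kappa}$, for some $\kappa>0$, \emph{even if $\delta$ is fixed}. With independent volatilities having the same marginal laws, no estimator would beat $(\ln n)^{-2}$.
\item If $\sigma$ may vanish like a power smaller than one, the rate for fixed $\delta$ is logarithmic, although direct observation still gives a polynomial rate. Dropping the Lipschitz condition of CGR is enough to cause this.
\end{enumerate}
The last two statements are the main results. They separate polynomial from logarithmic rates, but do not identify the best exponent on either side.

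For the third, we view $r_0$ as the bottom of the spectrum of multiplication by $V$ and minimize an estimated Rayleigh quotient. We borrow the variational use of correlation matrices from lattice field theory (L\"uscher and Wolff 1990), and the cosine transform of returns from Todorov and Tauchen (2012). Related spectral methods are those of Hansen {\it et al.}~(1998) and Gobet {\it et al.}~(2004) for observed diffusions, and of Hsu {\it et al.}~(2012) for finite hidden chains. The new point is that $O(D)$ consecutive returns suffice to build a test function which lives within $e^{-cD}$ of the endpoint. The fourth statement uses moment matching, a classical tool for lower bounds (Lepski {\it et al.}~1999). Here the moments must be matched jointly at all times, and both processes must remain diffusions.

Section 2 gives the assumptions. Section 3 treats small steps by means of realized quadratic variations, and Section 4 builds the estimator for an arbitrary step. The examples and the logarithmic lower bound are in Section 5. All proofs are deferred to Section 6.

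\section{The assumptions}

\subsection{Model assumptions}

Fix $L\ge2$. Let $v_*=(r_0+r_1)/2$ and $d(v)=\min(v-r_0,r_1-v)$. All our models satisfy the following.
\begin{itemize}
\item[{[H1]}] $1/L\le r_0$ and $r_0+1/L\le r_1\le L$. On $(r_0,r_1)$, $b$ is $C^1$, and $\sigma$ is positive and $C^2$. The scale function is infinite at both ends and the speed measure is finite. The process $V$ is stationary, and its marginal density satisfies $\pi(v_*)\ge1/L$.
\item[{[H2]}] The $\beta$-mixing coefficients satisfy $\beta_V(t)\le Le^{-t/L}$ for all $t\ge0$.
\end{itemize}
A model is called \emph{smooth} if $b\in C^1([r_0,r_1])$, $\sigma^2\in C^2([r_0,r_1])$, $|b'|\le L$ and $|(\sigma^2)''|\le L$. When $0<r_0<r_1<\infty$, Assumptions [A1]--[A4] of CGR amount to this: for some $L$, the model is smooth and satisfies [H1]--[H2], and $(\sigma^2)'\sigma$ is Lipschitz.

\subsection{Classes of models}

For $1/2\le\gamma\le1$ and $\nu>0$, we define three classes by adding to [H1]--[H2] the conditions
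\begin{align*}
\cE:&\quad d/L\le\sigma\le Ld,\qquad |b|\le L;\\
\cG_\gamma:&\quad d/L\le\sigma\le Ld^\gamma,\qquad |b|\le L\sigma^2/d;\\
\cN_\nu:&\quad\text{those of }\cG_1,\text{ and }\ \varepsilon^\nu/L\le\PP(|V_0-r_j|\le\varepsilon)\le L\varepsilon^\nu\quad(j=0,1,\ 0<\varepsilon\le1/L).
\end{align*}
A superscript $s$ denotes the subclass of smooth models. The condition on $b$ in $\cG_\gamma$ ensures that $\pi$ decays at most like a power of $d$. Consequently, direct observations of $V$ give the endpoints at a polynomial rate in every $\cG_\gamma$ (see Section \ref{prelim}).

\begin{prop}\label{link}
Assume {\rm[A1]--[A4]} of CGR, with $0<r_0<r_1<\infty$. Then $\sigma^2$ and $(\sigma^2)'$ vanish at both endpoints. If $(\sigma^2)''$ vanishes at neither, the model belongs to $\cE^s$ for large $L$, and it belongs to $\cG_1^s$ for large $L$ if and only if $b(r_0)=b(r_1)=0$. Conversely, all models in $\cE^s$ or $\cG_1^s$ satisfy {\rm[A1]--[A4]}.
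\end{prop}

The risk of a pair of estimators is $\E(|\hat r_0-r_0|+|\hat r_1-r_1|)$. We write $\cR(\mathcal C)$ for the minimax risk over a class $\mathcal C$, given $X_\delta,\dots,X_{n\delta}$.

Throughout, $\delta\le L$ and $T\ge T_0$. The positive constants $c$, $C$, $T_0$ may change from line to line. Unless stated otherwise, they depend only on $L$, $\nu$ and $\gamma$. In lower bounds, $L$ is assumed larger than a constant which depends only on $\nu$ or $\gamma$.

\section{Estimators based on realized quadratic variations}

For an integer $k$, let $\Delta=k\delta$ and $N=\lfloor n/k\rfloor$. As in CGR, set
$$\hat{\bar V}_i=\frac1\Delta\sum_{j=0}^{k-1}\big(X_{(ik+j+1)\delta}-X_{(ik+j)\delta}\big)^2,\qquad 0\le i<N.$$
The natural estimators are
\begin{equation}\label{minmax}
\hat r_0=L\wedge\min_i\hat{\bar V}_i,\qquad \hat r_1=L\wedge\max_i\hat{\bar V}_i.
\end{equation}

\subsection{Risk when entrance boundaries are allowed}

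\begin{thm}\label{entrance}
{\rm(i)} If $\delta\le(\ln T)^{-4}$ and $k=\lceil1/(\delta\ln T)\rceil$, the risk of (\ref{minmax}) is at most $C/\ln T$ on $\cE$.

{\rm(ii)} For every $\delta$, $\cR(\cE^s)\ge c/\ln T$. This remains true if $(X,V)$ is observed on all of $[0,T]$.
\end{thm}

The condition in (i) covers all the steps $\delta=n^{-a}$, $0<a<1$. Thus, under the model assumptions of CGR, the state space is in general much harder to estimate than the coefficients inside it.

\subsection{Risk for natural boundaries}

\begin{thm}\label{natural}
{\rm(i)} If $\delta\le K_0T^{-2/\nu}$ and $k=\lceil1/\delta\rceil$, the risk of (\ref{minmax}) is at most $CT^{-1/\nu}$ on $\cN_\nu$. Here $C$ and $T_0$ also depend on $K_0$.

{\rm(ii)} For every $\delta$,
\begin{equation}\label{lownat}
\cR(\cN_\nu^s)\ge c\big(T^{-1/\nu}+n^{-1/(\nu+2)}\big).
\end{equation}
The bound $cT^{-1/\nu}$ remains true if $(X,V)$ is observed on all of $[0,T]$.
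\end{thm}

The ratio of the second term of (\ref{lownat}) to the first is $(\delta T^{2/\nu})^{1/(\nu+2)}$. The rate $T^{-1/\nu}$ is therefore attainable if and only if $\delta=O(T^{-2/\nu})$. For $\delta=n^{-a}$ with $a<1$, this means $a\ge2/(\nu+2)$.

\section{A data driven estimator for an arbitrary step}\label{driven}

When $\delta$ is fixed, the volatility path can no longer be recovered, and we work with moments instead.

\subsection{Moment equations}

Let $k=\lceil1/\delta\rceil$, so that $1\le\Delta\le L+1$, and let $Y_i=X_{i\Delta}/\sqrt\Delta$ for $0\le i\le N$. These are observations with step one of model (\ref{model}) with volatility $(V_{\Delta t})$, which has the same state space as $V$. In this section and in its proofs, time is counted in units of $\Delta$.

We treat both endpoints together. For $\theta>0$, put
$$
\begin{array}{lll}
U=V,&\chi_{t,i}=\cos\big(\sqrt{2\theta}\,(Y_{t+i}-Y_t)\big)&\text{to estimate }u_*=r_0,\\[3pt]
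U=L-V,&\chi_{t,i}=e^{-\theta Li}\cosh\big(\sqrt{2\theta}\,(Y_{t+i}-Y_t)\big)&\text{to estimate }u_*=L-r_1.
\end{array}
$$
In both cases $u_*$ is the lower endpoint of $U$, and $\E(\chi_{t,i}\mid V)=\exp(-\theta\int_t^{t+i}U_s\,ds)$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to ${\mathbb L}^2(\pi)$. The generator of $V$ is a self-adjoint operator $-H_0$ on this space. Regard $U$ as a multiplication operator, and set $P=e^{-H_0}$ and $Q=e^{-H_0-\theta U}$. Reversibility and the Feynman--Kac formula give
\begin{equation}\label{mom}
\mu_\theta(i,l,j):=\langle Q^i\one,P^lQ^j\one\rangle=\E(\chi_{t,i}\,\chi_{t+i+l,j}).
\end{equation}
We estimate this number by the average $\hat\mu_\theta(i,l,j)$ of $\chi_{t,i}\chi_{t+i+l,j}$ over the integers $0\le t<\lfloor N/2\rfloor$.

\subsection{Penalized Rayleigh quotient}

We have $u_*=\inf_f\langle f,Uf\rangle/\|f\|^2$ and $\theta U=\ln P-\ln Q$. We use the test functions
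$$f_a=\sum_{i=D}^{2D}a_iQ^i\one,\qquad |a|_1:=\sum_i|a_i|=1,$$
and replace $-\ln z$ by the polynomial
$$\ell_M(z)=\sum_{j=1}^M\frac{(1-z)^j}{j}=\sum_{l=0}^Mc_{M,l}\,z^l.$$
By (\ref{mom}), the quantities $\Gamma(a)=\|f_a\|^2$ and $\Lambda(a)=\langle f_a,(\ell_M(Q)-\ell_M(P))f_a\rangle$ have the unbiased estimators
$$\hat\Gamma(a)=\sum_{i,j}a_ia_j\hat\mu_\theta(i,0,j),\qquad
\hat\Lambda(a)=\sum_{i,j}a_ia_j\sum_{l=0}^Mc_{M,l}\big[\hat\mu_\theta(i,0,j+l)-\hat\mu_\theta(i,l,j)\big].$$
Let $\mathcal M_N$ be the set of triples of positive integers $(\theta,D,M)$ with $D\le M$ and $40L\theta M\le\ln N$. Define
\begin{equation}\label{ritz}
\pen=2^{M+2}N^{-1/4}+\Big(\frac DM\Big)^D,\qquad
\tilde u=\inf\frac{\hat\Lambda(a)+\pen}{\theta\,(\hat\Gamma(a)-\pen)}.
\end{equation}
The infimum runs over $(\theta,D,M)\in\mathcal M_N$ and over real vectors $a$ with $|a|_1=1$ and $\hat\Gamma(a)>\pen$. It is then projected on $[0,L]$, with $\inf\emptyset=+\infty$. We set $\tilde r_0=\tilde u$ in the first case above and $\tilde r_1=L-\tilde u$ in the second.

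\subsection{Result for the data driven estimator}

\begin{thm}\label{main}
Let $0<\delta\le L$.

{\rm(i)} Under {\rm[H1]--[H2]} alone, $\PP(\tilde r_0\ge r_0,\ \tilde r_1\le r_1)\ge1-CT^{-1/5}$.

{\rm(ii)} There is $\kappa>0$, depending only on $L$, such that
$$\sup_{\cG_1}\E\big(|\tilde r_0-r_0|+|\tilde r_1-r_1|\big)\le CT^{-\kappa}.$$
\end{thm}

Part (i) provides an interval which lies, with high probability, inside the state space. Part (ii) needs no bound on derivatives, and the ratios $b/d$ and $\sigma/d$ need not converge at the endpoints. In particular, the estimator does not extrapolate a parametric form.

The exponent given by our proof is very small, and we make no claim about the practical performance of (\ref{ritz}). Some dependence on $L$ is unavoidable. Indeed, (\ref{lownat}) shows that for fixed $\delta$ no exponent larger than $1/(\nu+2)$ is possible once $L$ is large in terms of $\nu$.

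\section{Examples and the logarithmic lower bound}

\subsection{A model with natural boundaries}\label{tanh}

Let $\xi$ be the stationary solution of $d\xi_t=-\nu\tanh(\xi_t)\,dt+dW_t$, and let $V=2+\tanh\xi$. In terms of $u=v-2$,
$$\sigma=1-u^2,\qquad b=-(\nu+1)u(1-u^2),\qquad \pi\propto(1-u^2)^{\nu-1}.$$
The drift of $\xi$ is bounded and, near infinity, points inwards and stays away from zero. Hence $\xi$ is exponentially $\beta$-mixing (Veretennikov 1987), and the model is in $\cN^s_\nu$ for large $L$. CGR simulate the same transform of an Ornstein--Uhlenbeck process. Its drift has order $d\ln(1/d)$, so it belongs to $\cE$ but not to $\cG_1$.

\subsection{Two diffusions with the same joint moments}

Let $Z$ be the stationary solution of $dZ_t=\cot(Z_t)\,dt+dW_t$, the colatitude of Brownian motion on the three-dimensional sphere. Take an odd integer $p\ge1$, an integer $\omega>p$ and $0<\eta\le1/(2\omega)$. Let $\Phi$ and $\Psi$ be the cosine polynomials without constant term such that
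$$\Phi'(z)=\sin^pz,\qquad\Psi'(z)=\sin^{p-1}(z)\sin(\omega z),$$
and define
\begin{equation}\label{pair}
V_t^\pm=20+\Phi(Z_t)\pm\eta\Psi(Z_t).
\end{equation}

\begin{prop}\label{twins}
{\rm(i)} The processes $V^\pm$ are diffusions, with $\sigma$ of exact order $d^{p/(p+1)}$. They belong to $\cG_\gamma$ for $\gamma\le p/(p+1)$, if $L$ exceeds a constant depending only on $p$. For $p=1$ and $\eta=1/(2\omega^3)$, they belong to $\cG^s_{1/2}$.

{\rm(ii)} Their lower endpoints satisfy $|r_0^+-r_0^-|\ge2\eta\omega^{-p}$.

{\rm(iii)} If $mp+2<\omega$, then $\E(V^+_{t_1}\cdots V^+_{t_m})=\E(V^-_{t_1}\cdots V^-_{t_m})$ for all $t_1,\dots,t_m\ge0$.
\end{prop}

\subsection{Risk for a fixed step}

\begin{thm}\label{loglow}
Fix $\delta$ and $1/2\le\gamma<1$. Let $p$ be the least odd integer with $p/(p+1)\ge\gamma$. Then
$$c(\ln n)^{-p-1}\le\cR(\cG_\gamma)\le C(\ln n)^{-1/2},\qquad \cR(\cG_{1/2}^s)\ge c(\ln n)^{-4},$$
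where the constants may also depend on $\delta$.
\end{thm}

By Theorems \ref{main} and \ref{loglow}, \emph{a polynomial rate on $\cG_\gamma$ is possible for fixed $\delta$ if and only if $\gamma=1$}. Moreover, Proposition \ref{link} shows that $\cG_1^s$ consists exactly of the models of $\cG_{1/2}^s$ for which $(\sigma^2)'\sigma$ is Lipschitz. Within $\cG_{1/2}^s$, this single condition of CGR changes the rate from logarithmic to polynomial.

The same examples show that the polynomial rate is due to the dynamics of $V$.

\begin{cor}\label{iid}
Suppose that we observe $\sqrt{V_i}\,\varepsilon_i$, $1\le i\le n$, where all the variables are independent, the $\varepsilon_i$ are standard Gaussian and the $V_i$ have density $\pi$. When $\pi$ ranges over the stationary densities of $\cG_1$, the minimax risk is at least $c(\ln n)^{-2}$ for large $n$.
\end{cor}

\section{Proofs}

\subsection{Preliminaries}\label{prelim}

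We denote by $r$ the endpoint under study, and set $x(v)=|v-r|$ and $x_t=x(V_t)$. We also write $\pi$ for the stationary law, and $\bar g=\int g\,d\pi$. The function $S=\sigma^2\pi$ satisfies $S'/S=2b/\sigma^2$.

We use the standard description of $H_0g=-\frac12\sigma^2g''-bg'$ (Hansen {\it et al.}~1998, Genon-Catalot {\it et al.}~2000). It is self-adjoint and nonnegative. Its domain $\mathcal D$ consists of the $g\in{\mathbb L}^2(\pi)$ such that $g'$ is locally absolutely continuous, $H_0g\in{\mathbb L}^2(\pi)$, and $Sg'\to0$ at both ends. Put $P_t=e^{-tH_0}$. For bounded centered $g$, [H2] gives $\langle g,P_tg\rangle=O(e^{-t/L})$, so the spectral measure of $g$ is carried by $[1/L,\infty)$. By density,
\begin{equation}\label{gap}
\|P_tg-\bar g\|\le e^{-t/L}\|g-\bar g\|,\qquad\langle g,H_0g\rangle\ge\|g-\bar g\|^2/L\quad(g\in\mathcal D).
\end{equation}

In all our classes, $S(v_*)\ge c$ and $\sigma\le C$. Moreover $|S'/S|\le2L/d$ in $\cG_\gamma$, and $|S'/S|\le C/d^2$ in $\cE$. By integration, for $0<s\le1$,
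\begin{equation}\label{mass}
\pi(x\le s)\ge cs^C\ \text{ in }\cG_\gamma,\qquad\pi(x\le s)\ge ce^{-C/s}\ \text{ in }\cE.
\end{equation}
The bounds on the drift and Gronwall's lemma give
\begin{equation}\label{growth}
\E_vx_t\le x(v)e^{Ct}\ \text{ in }\cG_1,\qquad\E_vx_t\le x(v)+Lt\ \text{ in }\cE.
\end{equation}

\begin{lem}\label{visit}
Let $\Delta\le L+1$. Let $A_0$ be an event determined by $V$ and the increments of $X$ on $[0,\Delta]$, and let $A_i$ be its shift by $i\Delta$. If $\PP_v(A_0)\ge1/2$ for all $v$ in a set $F$, then
$$\PP(\text{no }A_i,\ 0\le i<N,\text{ occurs})\le e^{-cT\pi(F)}.$$
\end{lem}

\noindent{\bf Proof.} Put $Gg(v)=\E_v[\one_{A_0^c}\,g(V_\Delta)]$. By the Schwarz inequality, $(Gg)^2\le(1-\frac12\one_F)P_\Delta(g^2)$. Let $t\in[1,L+2]$ be a multiple of $\Delta$. Take $\|f\|=1$, $g=P_tf$ and $c_0=1-e^{-2/L}$. Using (\ref{gap}) and $g^2\ge\bar f^2/2-(g-\bar f)^2$, we get
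$$\|g\|^2\le1-c_0(1-\bar f^2),\qquad\int_FP_\Delta(g^2)\,d\pi\ge\tfrac12\bar f^2\pi(F)-(1-\bar f^2).$$
Hence
$$\|GP_tf\|^2\le\|g\|^2-\frac{c_0}2\int_FP_\Delta(g^2)\,d\pi\le1-\frac{c_0}4\pi(F).$$
The probability in the lemma is at most $\langle\one,(GP_t)^j\one\rangle$ with $j=\lfloor T/(t+\Delta)\rfloor\ge cT$. $\Box$

\medskip
Take $A_0=\{x_0\le s\}$ and use (\ref{mass}). This shows that the extremes of $(V_{i\Delta})$ have a polynomial risk on $\cG_\gamma$, as stated in Section 2.

\subsection{Proof of Proposition \ref{link}}

If $\sigma(r)>0$, then $b/\sigma^2$ is bounded near $r$ and the scale function is finite there. So $\sigma(r)=0$. If $(\sigma^2)'(r)\ne0$, then $|(\sigma^2)'\sigma|$ is equivalent to a positive multiple of $\sqrt x$, and is not Lipschitz. So $(\sigma^2)'(r)=0$. By Taylor's formula, $\sigma\asymp d$ when $(\sigma^2)''$ is nonzero at both ends. As $b$ is Lipschitz, the condition $|b|\le C\sigma^2/d$ then means that $b$ vanishes at both ends.

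Conversely, in a smooth model with $\sigma\asymp d$ we have $|(\sigma^2)'|\le Ld$. The derivative $(\sigma^2)''\sigma+[(\sigma^2)']^2/(2\sigma)$ of $(\sigma^2)'\sigma$ is therefore bounded. $\Box$

\subsection{Proof of the upper bounds in Theorems \ref{entrance} and \ref{natural}}

Let $\bar V_i$ and $\bar x_i$ be the averages of $V_t$ and $x_t$ on $[i\Delta,(i+1)\Delta]$. Given $V$, the difference $\hat{\bar V}_i-\bar V_i$ is an average of $k$ independent centered $\chi^2(1)$ variables, with weights at most $L$. Its variance is at most $2L^2/k$, and Bernstein's inequality gives
\begin{equation}\label{bern}
\PP\big(|\hat{\bar V}_i-\bar V_i|>y\mid V\big)\le2e^{-cky^2}\le Ce^{-y\sqrt k},\qquad0\le y\le2L.
\end{equation}
Write $|\hat r-r|=I+O$, where $I$ is the error towards the inside of the state space and $O$ the error towards the outside. Both are at most $L$. We have $I\le\min_i|\hat{\bar V}_i-r|$. If $O>y$, then $|\hat{\bar V}_i-\bar V_i|>y+\bar x_i$ for some $i$.

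Let $s\ge k^{-1/2}$, and in the class $\cE$ let also $s\ge\Delta$. By (\ref{growth}), $\E_v|\hat{\bar V}_0-r|\le Cs$ when $x(v)\le s$. Markov's inequality and Lemma \ref{visit} give
\begin{equation}\label{inward}
\PP(I>2Cs)\le\exp(-cT\pi(x\le s)).
\end{equation}

\noindent{\it Class $\cE$.} Here $\Delta\le2/\ln T$, $k\ge\ln^3T$ and $N\le T\ln T$. Take for $s$ a large multiple of $1/\ln T$. By (\ref{mass}), the bound in (\ref{inward}) is at most $e^{-c\sqrt T}$, so $\E I\le C/\ln T$. By (\ref{bern}),
$$\E O\le\int_0^L1\wedge(2Ne^{-cky^2})\,dy\le C\sqrt{\ln N/k}\le C/\ln T.$$

\noindent{\it Class $\cN_\nu$.} Integrating (\ref{inward}) gives $\E I\le C(\sqrt\delta+T^{-1/\nu})$. By Jensen's inequality and the upper bound on the mass,
$$\E e^{-\bar x_i\sqrt k}\le\E e^{-x_0\sqrt k}\le Ck^{-\nu/2}.$$
Thus (\ref{bern}) yields $\PP(O>y)\le CT\delta^{\nu/2}e^{-y\sqrt k}$. As $T\delta^{\nu/2}$ is bounded, $\E O\le C\sqrt\delta\le CT^{-1/\nu}$. $\Box$

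\subsection{Proof of the lower bounds in Theorems \ref{entrance} and \ref{natural}}

We use the two-point bound. If two models have lower endpoints at distance $h$, and observation laws $\PP$ and $\PP'$, the sum of their risks is at least $h\int d\PP\wedge d\PP'$.

Both reference models below have state space $(1,3)$, and $x=v-1$. Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $|\varphi'|\le2$. For $\varepsilon\le1/8$, put
$$\phi(v)=v+\frac\varepsilon4\varphi\Big(\frac{v-1}\varepsilon\Big).$$
Then $1/2\le\phi'\le1$, and $\phi(v)=v$ for $v\ge1+\varepsilon$. For $j=2,3$, $\phi^{(j)}$ is supported in $[1,1+\varepsilon]$ and is bounded by $C\varepsilon^{1-j}$.

Let $\zeta$ be the first time at which $V_t\le1+\varepsilon$. Suppose that, in the reference model, $\E_vx_t\le2\varepsilon$ for $x(v)\le\varepsilon$ and $t\le t_0\le1$. By the strong Markov property, the expected time spent in $\{x\le4\varepsilon\}$ during $[\zeta,\zeta+t_0]$, given the past at $\zeta$, is at least $t_0/2$. Hence
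\begin{equation}\label{hit}
\PP(\zeta\le T)\le2(T+1)\,\pi(x\le4\varepsilon)/t_0.
\end{equation}

\noindent{\it Class $\cE^s$.} Take $b(v)=2-v$ and a smooth $\sigma$ with $0<\sigma\le1/4$ on $(1,3)$, equal to $d/4$ where $d\le1/2$. The alternative has the same drift and the diffusion coefficient $\sigma\circ\phi$, on $(1-\varepsilon/4,3)$. The bounds on $\phi$ give the conditions on the coefficients, uniformly in $\varepsilon$. The drift points strictly inwards at the endpoints, which gives the conditions on scale and speed.

In both models, It\^o's formula gives $\E_v(V_t-2)^2\le4e^{-2t}+1/32$. Thus $F=[3/2,5/2]$ has probability at least $4/5$ at time $3$ from any starting point, and also under the stationary law. On $[5/4,11/4]$ the coefficients are nondegenerate and do not depend on $\varepsilon$. Hence $\pi(v_*)\ge c$, and the transition density at time $1$ is bounded below on $F\times F$, uniformly in $\varepsilon$. Doeblin's condition at time $4$ follows, and gives [H2].

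In the reference model, $\pi\propto x^{-34}e^{-32/x}$ near $1$. For $\varepsilon=t_0=1/\ln T$, (\ref{hit}) shows that $\PP(\zeta\le T)\to0$. On $(1+\varepsilon,3)$, the two models have the same coefficients and proportional stationary densities. So on $\{\zeta>T\}$ the alternative law of $(X,V)$ is a constant multiple of the reference law, and this constant is at least $4/5$. The two-point bound, with $h=\varepsilon/4$, gives the result.

\medskip
\noindent{\it Class $\cN_\nu^s$.} The reference model $V$ is that of Section \ref{tanh}, and the alternative is $\phi(V)$. Its lower endpoint is $1+\varepsilon/4$, and its coefficients at $\phi(v)$ are $(\phi'b+\frac12\phi''\sigma^2)(v)$ and $(\phi'\sigma)(v)$. Since $\phi$ is bi-Lipschitz and $|\phi^{(j)}|\le Cx^{1-j}$ for $j=1,2,3$, it belongs to $\cN^s_\nu$ for some $L$ independent of $\varepsilon$.

Here (\ref{hit}) holds with $t_0=c$, so $\PP(\zeta\le T)\le CT\varepsilon^\nu$. The two volatility paths coincide on $\{\zeta>T\}$. Taking $\varepsilon=cT^{-1/\nu}$ gives the first term of (\ref{lownat}).

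Given $V$, the increments of $X$ are independent and Gaussian in both models, with variances in $[\delta,3\delta]$. By convexity, the Kullback divergence between the observation laws is at most
$$C\sum_{i=1}^n\E\Big(\frac1\delta\int_{(i-1)\delta}^{i\delta}(\phi(V_t)-V_t)\,dt\Big)^2\le Cn\varepsilon^{\nu+2}.$$
Take $\varepsilon=cn^{-1/(\nu+2)}$ and use Pinsker's inequality to get the second term. $\Box$

\subsection{Proof of Theorem \ref{main}}

The change of time unit alters only the constants in the bounds on $b$ and $\sigma$. It preserves (\ref{gap}) and the bound $|S'/S|\le2L/d$, and $N\asymp T$.

For $0<z\le1$, let $e_M(z)=-\ln z-\ell_M(z)$. The power series of the logarithm shows that
\begin{equation}\label{rem}
0\le e_M(z)\le(1-z)^M|\ln z|,\qquad\sum_l|c_{M,l}|\le2^{M+1}.
\end{equation}
The proof rests on the following proposition.

\begin{prop}\label{test}
There are an integer $\theta\ge1$ and positive constants $c$, $C$, $C_0$, $D_0$, depending only on $L$, with the following property. For every model in $\cG_1$ and every even $D\ge D_0$, there is $a$ with $|a|_1=1$ such that, for all $M\ge D$,
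$$\|f_a\|^2\ge e^{-C_0D},\qquad\|xf_a\|\le Ce^{-cD}\|f_a\|,\qquad\langle f_a,e_M(P)f_a\rangle\le Ce^{-cD}\|f_a\|^2.$$
\end{prop}

We first control the empirical moments. The two factors in $\chi_{t,i}\chi_{t+i+l,j}$ are independent given $V$, and $\E(\chi_{t,i}^2\mid V)\le e^{2\theta Li}$. The moments used in (\ref{ritz}) have $i+l+j\le5M$. The second moment of each product is therefore at most $e^{10\theta LM}\le N^{1/4}$. By the Markov property and (\ref{gap}), two such products whose time intervals are at distance $s$ have covariance at most $e^{-s/L}N^{1/4}$. Hence
$${\rm Var}\,\hat\mu_\theta(i,l,j)\le CN^{-3/4}\ln N.$$
At most $C\ln^4N$ moments are used. Let $\Omega_N$ be the event on which all of them are estimated to within $N^{-1/4}$. Chebyshev's inequality gives $\PP(\Omega_N^c)\le CN^{-1/5}$. On $\Omega_N$, for all triples and all $|a|_1=1$,
\begin{equation}\label{dev}
|\hat\Gamma(a)-\Gamma(a)|\le N^{-1/4},\qquad|\hat\Lambda(a)-\Lambda(a)|\le2^{M+2}N^{-1/4}.
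\end{equation}

Since $f_a\in\mathcal D$ and $\theta U=\ln P-\ln Q$,
\begin{equation}\label{ident}
\theta\langle f_a,Uf_a\rangle=\Lambda(a)+\langle f_a,e_M(Q)f_a\rangle-\langle f_a,e_M(P)f_a\rangle.
\end{equation}
We have $f_a=Q^Dg$ with $\|g\|\le1$. The spectral theorem and (\ref{rem}) give
$$\langle f_a,e_M(Q)f_a\rangle\le\sup_{0<z\le1}z^{2D}(1-z)^M|\ln z|\le\sup_{z>0}z^De^{-Mz}\le(D/M)^D.$$
On $\Omega_N$, (\ref{dev}) and (\ref{ident}) therefore imply
$$\hat\Lambda(a)+\pen\ge\theta\langle f_a,Uf_a\rangle\ge\theta u_*\Gamma(a)\ge\theta u_*(\hat\Gamma(a)-\pen).$$
Thus $\tilde u\ge u_*$ on $\Omega_N$, which proves (i).

For (ii), take $\theta$ from Proposition \ref{test}, $D=2\lfloor c_2\ln N\rfloor$ and $M=\lceil e^{C_0+1}\rceil D$. Choose $c_2>0$ so small that, for large $N$, $(\theta,D,M)\in\mathcal M_N$ and $2^{M+2}N^{-1/4}\le e^{-(C_0+1)D}$. For the vector $a$ of the proposition, we then have $\pen\le2e^{-D}\Gamma(a)$. Since $U=u_*+x$, (\ref{ident}) gives $\Lambda(a)\le\theta(u_*+Ce^{-cD})\Gamma(a)$. So on $\Omega_N$,
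$$u_*\le\tilde u\le\frac{\Lambda(a)+2\pen}{\theta(\Gamma(a)-2\pen)}\le u_*+Ce^{-cD}.$$
Outside $\Omega_N$ the error is at most $L$. As $D\asymp\ln T$, the result follows. $\Box$

\subsection{Proof of Proposition \ref{test}}

Put $H=H_0+\theta x$ and $R=e^{-H}=e^{\theta u_*}Q$. For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients. We need two lemmas, both for models in $\cG_1$. The first says that the functions $R^j\one$ are linearly independent, with only an exponential loss. It is essential that the exponent does not depend on $\theta$.

\begin{lem}\label{poly}
There is $C_1>0$, depending only on $L$, such that for every $\theta\ge1$ and every real polynomial $q$ of degree at most $j$,
$$|q|_1\le C_\theta\,e^{C_1j}\,\|q(R)\one\|,$$
where $C_\theta$ depends only on $L$ and $\theta$.
\end{lem}

The second is a weighted inequality of Carleman type. Let $x_*=x(v_*)$.

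\begin{lem}\label{carleman}
Let $K\ge1$ and $\theta\ge4KL$. There is $\tau\ge2$, depending only on $K$, $\theta$ and $L$, such that, with $w=\min(1,x/x_*)^\tau$,
$$\|wg\|\le\frac1{2K}\|wHg\|\qquad\text{for all }g\in\mathcal D\text{ with }g(v_*)=g'(v_*)=0.$$
\end{lem}

Fix $K=2e^{4C_1}$, then $\theta=\lceil4KL\rceil$, and then $\tau$. Let $D=2m$. For $q(z)=\sum_{i=D}^{2D}q_iz^i$, the functions $g_j=H^jq(R)\one$ all belong to $\mathcal D$. The conditions
$$g_j(v_*)=g_j'(v_*)=0,\qquad0\le j<m,$$
are $D$ homogeneous linear equations in $D+1$ unknowns. Choose a solution with $|q|_1=1$.

For large $m$, Lemma \ref{poly} gives $\|g_0\|\ge C_\theta^{-1}e^{-4C_1m}\ge K^{-m}$. On the other hand, $\|g_m\|\le\sup_{\lambda\ge0}\lambda^me^{-2m\lambda}\le1$. Thus $\|g_m\|\le K^m\|g_0\|$. By H\"older's inequality for the spectral measure of $g_0$,
$$\|g_j\|\le K^j\|g_0\|,\qquad0\le j\le m.$$
Applying Lemma \ref{carleman} to $g_j,\dots,g_{m-1}$ in turn, we get
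$$\|wg_j\|\le(2K)^{j-m}\|g_m\|\le2^{j-m}K^j\|g_0\|.$$
Since $x\le Lw^{1/\tau}$, H\"older's inequality yields
\begin{equation}\label{conc}
\|xg_j\|\le L\|wg_j\|^{1/\tau}\|g_j\|^{1-1/\tau}\le L\,2^{(j-m)/\tau}K^j\|g_0\|.
\end{equation}
In particular, $\|xg_0\|\le L2^{-m/\tau}\|g_0\|$.

Next, let $\Pi$ be the spectral projection of $H_0$ on $(2K,\infty)$. From $H_0g_j=g_{j+1}-\theta xg_j$ we obtain
$$2K\|\Pi g_j\|\le\|\Pi H_0g_j\|\le\|\Pi g_{j+1}\|+\theta\|xg_j\|.$$
Iterating and using (\ref{conc}) and $\tau\ge2$, we find
$$\|\Pi g_0\|\le\Big(2^{-m}+\frac{\theta L}{2K}\sum_{j=0}^{m-1}2^{-j}2^{(j-m)/\tau}\Big)\|g_0\|\le C2^{-m/\tau}\|g_0\|.$$
Also $\|H_0g_0\|\le(K+\theta L)\|g_0\|$. We split the spectrum of $H_0$ at $2K$ and use (\ref{rem}). For $M\ge D$, this gives
$$\langle g_0,e_M(P)g_0\rangle\le2K(1-e^{-2K})^M\|g_0\|^2+\|\Pi g_0\|\,\|H_0g_0\|\le Ce^{-cD}\|g_0\|^2.$$

Finally, $g_0=\sum_iq_ie^{\theta u_*i}Q^i\one$. Hence $g_0=\lambda f_a$ with $|a|_1=1$ and $1\le\lambda\le e^{2\theta LD}$, so that $\|f_a\|\ge K^{-m}e^{-2\theta LD}$. The other two inequalities are homogeneous and pass from $g_0$ to $f_a$. $\Box$

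\subsection{Proof of Lemma \ref{poly}}

In this proof, constants depend on $\theta$ only when this is indicated. Since $\pi\ge c$ on a neighbourhood of $v_*$ of fixed length, $\int x\,d\pi\ge c$. For $g\in\mathcal D$, we use (\ref{gap}), $\theta\ge1/(2L^2)$ and $g^2\ge\bar g^2/2-(g-\bar g)^2$ to get
$$\langle g,Hg\rangle\ge\frac{\|g-\bar g\|^2}L+\frac1{2L^2}\Big(\frac{\bar g^2}2\int x\,d\pi-L\|g-\bar g\|^2\Big)\ge c\|g\|^2.$$
The spectrum of $R$ is therefore contained in $J=[0,1-c_1]$, for some $c_1\in(0,1)$.

Close to the endpoint, however, $R$ acts on $\one$ almost as the identity. By the Feynman--Kac formula and (\ref{growth}),
$$0\le1-R^i\one(v)\le\theta\int_0^i\E_vx_t\,dt\le\theta x(v)e^{Cj},\qquad0\le i\le j.$$
Let $q$ be monic of degree $j$, with all its zeros in $J$. Then $q(1)\ge c_1^j$ and $|q|_1\le2^j$, so
$$q(R)\one\ge c_1^j-2^j\theta xe^{Cj}\ge\frac{c_1^j}2\qquad\text{on }\Big\{x\le\frac1{2\theta}\Big(\frac{c_1}2\Big)^je^{-Cj}\Big\}.$$
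By (\ref{mass}), it follows that
\begin{equation}\label{monic}
\|q(R)\one\|\ge c_\theta\,e^{-Cj}.
\end{equation}
This bound extends to every monic polynomial of degree $j$. Indeed, replacing each complex zero by the nearest point of $J$ does not increase $|q|$ on $J$.

The spectral measure of $\one$ for $R$ thus has infinite support. Let $(p_i)_{i\ge0}$ be its orthonormal polynomials. Their zeros lie in $J$, so (\ref{monic}) gives $|p_i|_1\le c_\theta^{-1}2^ie^{Ci}$. Any $q$ of degree at most $j$ is a sum $\sum_{i\le j}\alpha_ip_i$ with $|\alpha_i|\le\|q(R)\one\|$. Summing the bounds on $|p_i|_1$ ends the proof. $\Box$

\subsection{Proof of Lemma \ref{carleman}}

We prove the inequality on each half of the state space.

On the half $\{x>x_*\}$, we have $w=1$. Since $g$ and $g'$ vanish at $v_*$, the function $g_+=g\one_{\{x>x_*\}}$ belongs to $\mathcal D$, and $Hg_+=(Hg)\one_{\{x>x_*\}}$. As $x_*\ge1/(2L)$,
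$$2K\|g_+\|^2\le\theta x_*\|g_+\|^2\le\langle g_+,Hg_+\rangle\le\|g_+\|\,\|Hg_+\|.$$

On the other half, we have $d=x$, and we take $x$ as the variable. Let $\psi=x^{2\tau-2}S$ with $\tau\ge2L+1$. Because $|xS'/S|\le2L$, we have $(x^{j+1}\psi)'\ge\tau x^j\psi$ for $j\ge0$. Let $0<\varepsilon<x_*$. If $h$ is absolutely continuous and $h(x_*)=0$, then
$$\tau\int_\varepsilon^{x_*}h^2x^j\psi\,dx\le\int_\varepsilon^{x_*}h^2(x^{j+1}\psi)'\,dx\le2\int_\varepsilon^{x_*}|hh'|\,x^{j+1}\psi\,dx.$$
The last step is an integration by parts, in which the boundary term at $\varepsilon$ is nonpositive. Write $[\,\cdot\,]$ for the norm of ${\mathbb L}^2((\varepsilon,x_*),\psi\,dx)$. We take $(h,j)=(g,0)$ and $(g',2)$ and apply the Schwarz inequality. This gives the Hardy inequalities
$$[g]\le\frac2\tau[xg'],\qquad[xg']\le\frac2\tau[x^2g''].$$
Since $\sigma\ge cx$ and $|b|\le Cx$,
$$|x^2g''|\le C\big(|Hg|+|xg'|+\theta|g|\big).$$
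For large $\tau$, the last two terms are absorbed by the Hardy inequalities. Hence $[x^2g'']\le C[Hg]$ and $[g]\le C\tau^{-2}[Hg]$.

Now let $\varepsilon\to0$. We have $w^2\pi=x_*^{-2\tau}(x/\sigma)^2\psi$, and $x/\sigma$ lies between two positive constants. So the norm of $wg$ on this half is at most $C\tau^{-2}$ times that of $wHg$, with $C$ independent of $\tau$. It remains to take $\tau$ large. $\Box$

\subsection{Proof of Proposition \ref{twins}}

The heat kernel of the sphere is positive and continuous. So, for each $t>0$, the law of $Z_t$ given $Z_0$ is bounded below by a positive multiple of the stationary law $\varpi(dz)\propto\sin^2z\,dz$. In particular, $Z$ is exponentially $\beta$-mixing. Its scale density $1/\sin^2z$ is not integrable at either end.

(i) Write $V^\pm=F(Z)$. From $|\sin\omega z|\le\omega\sin z$ we get
$$\tfrac12\sin^pz\le F'(z)\le\tfrac32\sin^pz,\qquad|F''(z)|\le2p\sin^{p-1}z.$$
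Thus $F$ is increasing and $V^\pm$ is a diffusion. At $v=F(z)$, with constants depending only on $p$,
$$d\asymp\sin^{p+1}z,\qquad\sigma=F'\asymp\sin^pz,\qquad|b|=|F'\cot z+\tfrac12F''|\le C\sin^{p-1}z\asymp\sigma^2/d.$$
At $v_*$ we have $\sin z\ge c$, so the stationary density is bounded below there. Since $F-20$ has a zero and $|F'|\le3/2$, we have $|V^\pm-20|<5$. This proves membership in $\cG_\gamma$.

For $p=1$, let $\mathsf T$ be the Chebyshev polynomial of degree $\omega$. Then
\begin{equation}\label{cheb}
V^\pm=20-\phi_\pm(\cos Z),\qquad\phi_\pm(u)=u\pm(\eta/\omega)\mathsf T(u).
\end{equation}
As functions of $u=\cos z$, the coefficients are
$$\sigma^2=(1-u^2)(\phi_\pm')^2,\qquad b=\tfrac32u\phi_\pm'-\tfrac12(1-u^2)\phi_\pm''.$$
On $[-1,1]$ we have $|\mathsf T'|\le\omega^2$, $|\mathsf T''|\le\omega^4$ and $(1-u^2)\mathsf T'''=3u\mathsf T''-(\omega^2-1)\mathsf T'$. For $\eta=1/(2\omega^3)$, the functions $\phi_\pm'$, $1/\phi_\pm'$, $\phi_\pm''$ and $(1-u^2)\phi_\pm'''$ are therefore bounded uniformly in $\omega$. So are $b'$ and $(\sigma^2)''$, the derivatives being taken in $v$.

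(ii) Put $q=p-1$, an even integer. Expanding $\sin^qz$ by the binomial formula gives, up to a global sign,
$$\Psi(z)=2^{-q}\sum_{l=0}^q(-1)^l\binom ql\frac{\cos((\omega-q+2l)z)}{\omega-q+2l}.$$
By partial fractions,
$$|\Psi(0)|=\frac{q!}{\prod_{l=0}^q(\omega-q+2l)}\ge\omega^{-p}.$$
The lower endpoints differ by $2\eta|\Psi(0)|$.

(iii) For $k\in\mathbb Z$, let $h_k(z)=\sin(kz)/\sin z$. The semigroup of $Z$ multiplies $h_k$ by $e^{-(k^2-1)t/2}$. Moreover,
$$h_1=1,\qquad2\cos(jz)\,h_k=h_{k+j}+h_{k-j},\qquad\int h_k\,d\varpi=0\ \text{ unless }k=\pm1.$$
Order the times and condition successively, starting from the last one. This shows that $\E\prod_{i=1}^m\cos(j_iZ_{t_i})$ is a linear combination of the integrals $\int h_k\,d\varpi$ with $k=1\pm j_1\pm\dots\pm j_m$.

The frequencies of $20+\Phi$ are at most $p$, and those of $\Psi$ are within $p$ of $\omega$. Expand $V^\pm_{t_1}\cdots V^\pm_{t_m}$ and consider a term with an odd number of factors $\Psi$. Each corresponding $k$ is within $mp+1$ of an odd multiple of $\omega$, so $|k|\ge\omega-mp-1>1$. Such a term has expectation zero. The other terms do not depend on the sign in (\ref{pair}). $\Box$

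\subsection{Proof of Theorem \ref{loglow}}

{\it Lower bounds.} Use the pair (\ref{pair}) with $\omega=mp+3$. We write $\|\cdot\|_1$ for the total mass norm of signed measures. Let $\mu_j^\pm$ be the law of $j$ consecutive increments of $X$. We first show that
\begin{equation}\label{window}
\|\mu_j^+-\mu_j^-\|_1\le2^{j+1-m}.
\end{equation}
Let $g_s$ be the centered Gaussian density with variance $s$, continued analytically to ${\rm Re}\,s>0$. Let $A_i^\pm$ be the average of $V^\pm-20$ on $[(i-1)\delta,i\delta]$, so that $|A_i^\pm|<5$. The function
$$G^\pm(\zeta,y)=\E\prod_{i=1}^jg_{\delta(20+\zeta A_i^\pm)}(y_i)$$
is analytic in $\zeta$ near the disc $|\zeta|\le2$, and $G^\pm(1,\cdot)$ is the density of $\mu_j^\pm$. For the values of $s$ which occur, $\int|g_s|=(|s|/{\rm Re}\,s)^{1/2}\le2$. By Cauchy's formula, the coefficient of $\zeta^l$ in $G^\pm$ has ${\mathbb L}^1(dy)$ norm at most $2^{j-l}$. This coefficient depends only on the joint moments of order $l$ of the $A_i^\pm$. By Proposition \ref{twins}(iii), it is the same for both signs when $l\le m$. Summing over $l>m$ gives (\ref{window}).

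To pass to the whole sample, we use regeneration (Nummelin 1978). Let $K^\pm(z;dy,dz')$ be the law of $(X_\delta,Z_\delta)$ given $Z_0=z$. Given the path of $Z$, $X_\delta$ is centered Gaussian with variance in $[15\delta,25\delta]$. Together with the lower bound on the law of $Z_\delta$, this gives
$$K^\pm(z;dy,dz')\ge\rho\,\lambda(dy)\,\varpi(dz'),$$
where $\lambda$ is the uniform law on $[-1,1]$ and $\rho\in(0,1)$ depends only on $\delta$.

The chain can thus be generated as follows. At each step, with probability $\rho$, we draw from $\lambda\otimes\varpi$ and end the current block. Otherwise we draw from $\tilde K^\pm/(1-\rho)$, where $\tilde K^\pm=K^\pm-\rho\lambda\otimes\varpi$. Since $Z_0\sim\varpi$, the increments form independent and identically distributed blocks. On the set of blocks of length $j+1$, their law is
$$\big(\varpi\tilde K^\pm(dy_1)\cdots\tilde K^\pm(dy_j)\one\big)\,\rho\lambda(dy_{j+1}),$$
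which has mass $\rho(1-\rho)^j$.

Expanding each $\tilde K^\pm$ gives $2^j$ terms. Each term is a tensor product of at most $j$ laws $\mu_i^\pm$, $i\le j$, and of factors equal to $\rho\lambda$ up to a sign common to both models. By (\ref{window}), the two measures above differ in norm by at most $j2^j2^{j+1-m}\le2^{3j+1-m}$. We use this bound for $j\le m/6$, and the bound $2\rho(1-\rho)^j$ for larger $j$. The two block laws then differ by at most $Ce^{-cm}$. The sample is a function of the first $n$ blocks, so
$$\|\mu_n^+-\mu_n^-\|_1\le Cne^{-cm}.$$
This tends to zero when $m$ is the integer part of a large multiple of $\ln n$. Then $\omega\asymp\ln n$. By Proposition \ref{twins}, the choice $\eta=1/(2\omega)$ separates the lower endpoints by at least $\omega^{-p-1}$ within $\cG_\gamma$. The choice $p=1$, $\eta=1/(2\omega^3)$ separates them by at least $\omega^{-4}$ within $\cG^s_{1/2}$. The two-point bound gives both results.

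\medskip
\noindent{\it Upper bound.} We use the notation of Section \ref{driven}, with $\theta=\ln N/(8L)$. Let $\mu=\langle\one,Q\one\rangle\ge e^{-\theta L}$, and let $\hat\mu$ be the average of the $\chi_{t,1}$. As in the proof of Theorem \ref{main},
$${\rm Var}(\hat\mu/\mu)\le Ce^{4\theta L}/N=CN^{-1/2}.$$
Estimate $u_*$ by $-\theta^{-1}\ln\hat\mu$, projected on $[0,L]$, and by $L$ if $\hat\mu\le0$. The risk is at most $C/\theta$ plus the bias $-\theta^{-1}\ln\langle\one,R\one\rangle\ge0$.

Let $h$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled so as to be supported in $\{\varepsilon\le x\le2\varepsilon\}$. On this set, $S$ varies by a bounded factor and $\sigma^2\le C\varepsilon$. Hence
$$\langle h,H_0h\rangle=\tfrac12\int S(h')^2\,dx\le C\varepsilon^{-1}\|h\|^2,\qquad\|h\|^2\ge c\varepsilon^C.$$
As $R$ preserves positivity, Jensen's inequality gives
$$\langle\one,R\one\rangle\ge\langle h,Rh\rangle\ge\|h\|^2\exp(-2\theta\varepsilon-C/\varepsilon).$$
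With $\varepsilon=\theta^{-1/2}$, the bias is at most $C\theta^{-1/2}$. $\Box$

\subsection{Proof of Corollary \ref{iid}}

Take $p=1$, $\omega=m+3$ and $\eta=1/(2\omega)$. In (\ref{cheb}), replace $\cos Z$ by the process $\tanh\xi$ of Section \ref{tanh} with $\nu=3/2$, which has the same marginal law. We have $1/2\le\phi_\pm'\le3/2$, and $(1-u^2)|\phi_\pm''|\le1$ because $(1-u^2)\mathsf T''=u\mathsf T'-\omega^2\mathsf T$. So the two new processes belong to $\cG_1$, uniformly in $\omega$.

Their marginal laws are those of $V^\pm$. These have the same first $m$ moments, and lower endpoints at distance $\omega^{-2}$. The proof of (\ref{window}) with $j=1$ shows that the laws of $n$ independent observations differ in norm by at most $n2^{2-m}$. Take $m=\lceil2\ln n\rceil$ and apply the two-point bound. $\Box$

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Avellaneda, M., Levy, A. and Par\'as, A. (1995). Pricing and hedging derivative securities in markets with uncertain volatilities. {\it Appl. Math. Finance} 2, 73--88.

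Bandi, F.M. and Ren\`o, R. (2018). Nonparametric stochastic volatility. {\it Econometric Theory} 34, 1207--1255.

Brunel, V.-E., Klusowski, J.M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. {\it Bernoulli} 27, 772--793.

Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. and Szymanski, G. (2024). Statistical inference for rough volatility: minimax theory. {\it Ann. Statist.} 52; arXiv:2210.01214.

Comte, F. and Genon-Catalot, V. (2006). Penalized projection estimator for volatility density. {\it Scand. J. Statist.} 33, 875--893.

Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Nonparametric estimation for a stochastic volatility model. arXiv:0712.3735.

Frey, R. and Sin, C.A. (1999). Bounds on European option prices under stochastic volatility. {\it Math. Finance} 9, 97--116.

Genon-Catalot, V., Jeantheau, T. and Lar\'edo, C. (2000). Stochastic volatility models as hidden Markov models and statistical applications. {\it Bernoulli} 6, 1051--1079.

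Gobet, E., Hoffmann, M. and Rei\ss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. {\it Ann. Statist.} 32, 2223--2253.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. {\it Statist. Probab. Lett.} 68, 39--49.

Hansen, L.P., Scheinkman, J.A. and Touzi, N. (1998). Spectral methods for identifying scalar diffusions. {\it J. Econometrics} 86, 1--32.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. {\it Stochastic Process. Appl.} 97, 147--170.

Hsu, D., Kakade, S.M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. {\it J. Comput. System Sci.} 78, 1460--1480.

Kanaya, S. and Kristensen, D. (2016). Estimation of stochastic volatility models by nonparametric filtering. {\it Econometric Theory} 32, 861--916.

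Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113, 221--253.

Li, J., Todorov, V. and Tauchen, G. (2013). Volatility occupation times. {\it Ann. Statist.} 41, 1865--1891.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

L\"uscher, M. and Wolff, U. (1990). How to calculate the elastic scattering matrix in two-dimensional quantum field theories by numerical simulation. {\it Nuclear Phys. B} 339, 222--252.

Meister, A. (2006). Support estimation via moment estimation in presence of noise. {\it Statistics} 40, 259--275.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. {\it Z. Wahrsch. Verw. Gebiete} 43, 309--318.

Todorov, V. and Tauchen, G. (2012). The realized Laplace transform of volatility. {\it Econometrica} 80, 1105--1127.

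Van Es, B., Spreij, P. and van Zanten, H. (2003). Nonparametric volatility density estimation. {\it Bernoulli} 9, 451--465.

Veretennikov, A.Yu. (1987). Bounds for the mixing rate in the theory of stochastic equations. {\it Theory Probab. Appl.} 32, 273--281.

\endgroup
\end{document}
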